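# The Exact Guarantee of Pivot under Global Weight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *target ratio* of a correlation-clustering instance is the largest gap between the two weights of a pair, divided by the average total weight of a pair. Mandaglio, Tagarelli and Gullo proved that Pivot is a 5-approximation when this ratio is at most 1, and observed that it performs better as the ratio decreases. We determine the worst-case factor of Pivot at every target ratio $t$. For $0<t<1$ it is
$$\max_{j=2,3,\dots}\Big(1+\frac{4(j-1)t}{j\,(j-(j-1)t)}\Big).$$
This curve has infinitely many pieces, one for each family of balanced complete multipartite graphs, and behaves like $5-8\sqrt{1-t}$ near $t=1$. The proof combines an amortized analysis of Pivot with Bollobás's bound on triangle density. The same method sharpens the classical factor 3 for binary weights to $3(1-2\,\mathrm{OPT}/n^2)$ on $n$ objects, which is asymptotically tight at every density $2\,\mathrm{OPT}/n^2=1/j$.

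## 1 Introduction

In correlation clustering [2], each pair of objects has a weight $w^+$, paid if the two objects are separated, and a weight $w^-$, paid if they are joined. The goal is a partition of minimum total cost. Arbitrary nonnegative weights allow an $O(\log n)$-approximation [6, 8].

The linear-time algorithm Pivot [1] repeatedly picks a random object and clusters it with the remaining objects that prefer to join it. Its expected approximation factor is 3 for binary weights, and 5 under the *probability constraint* $w^++w^-=1$.

**Pivot and global weight bounds.** Mandaglio, Tagarelli and Gullo [13] showed that the factor 5 needs only one aggregate condition. Let $\Delta_{max}$ be the largest value of $|w^+-w^-|$, and let $avg^+,avg^-$ be the average weights over all pairs. It suffices that the *target ratio* $\Delta_{max}/(avg^++avg^-)$ be at most 1.

Their theorem treats the target ratio as a yes-or-no test. Their experiments treat it as a graded measure: the smaller it is, the closer Pivot comes to a much slower algorithm based on linear programming.

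**This work: the guarantee at every target ratio.** We ask what a given value of the target ratio guarantees for Pivot, and we answer exactly. The factor is
$$\frac{2+t}{2-t}\ \text{ on }\big(0,\tfrac12\big],\qquad \frac{9+2t}{9-6t}\ \text{ on }\big[\tfrac12,\tfrac56\big],\qquad \frac{4}{4-3t}\ \text{ on }\big[\tfrac56,\tfrac{11}{12}\big],$$
and so on, with a breakpoint at each $t=1-\frac1{j(j-1)}$. It equals 5 at $t=1$ and is unbounded for every $t>1$.

The usual analysis pays for each iteration of Pivot with the pairs that this iteration removes. On our extremal instances, however, the first iteration makes all the mistakes, and part of the payment must come from pairs that survive it. We therefore let the budget of a pair change during the run.

**Benefits of the result.** The target ratio is computable in linear time, so the improved guarantee requires no change to the algorithm. For example, Pivot is a 3-approximation up to $t=8/9$ and a 2-approximation up to $t=9/14$, and neither threshold can be raised. The result is also new under the probability constraint, where the target ratio is simply $\Delta_{max}$.

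**Contributions and outline.** After reviewing earlier work (Section 2) and stating the problem (Section 3), we prove a sharp bound on the number of pairs that Pivot gets wrong and a reference clustering gets right (Sections 4.1–4.2). From it we derive the exact factor (Section 4.3). We then prove the density-dependent factor for binary weights (Section 4.4) and give consequences for attribute selection (Section 5).

## 2 Related Work

**Analyses of Pivot.** The factors 3 and 5, and the method of charging mistakes to triples, are due to Ailon, Charikar and Newman [1]. Accounting by triples and by pair budgets is standard in later rounding algorithms [5, 7]. A complete graph minus a perfect matching shows that no rule for choosing pivots beats 3 [9]. Our extremal instances extend this example to larger parts.

Modified versions of Pivot achieve factors slightly below 3 for binary weights [3, 12]. The closest analysis to ours is that of Lolck, Thorup and Yan [12]. They show that one iteration has ratio at most $3-6\varepsilon/(6+5\varepsilon)$ if, in every optimal cluster $C$, the vertices have on average more than $\varepsilon|C|$ disagreements. Two of their ideas reappear here:

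- What remains of the pivot's optimal cluster can be compared with a set of singletons.
- The resulting saving is quadratic in the numbers of disagreements at the vertices.

Our Theorem 2 covers the whole run and makes no assumption on the clusters. When the optimum is one cluster with disagreement density $\mu$, their bound saves less than $\mu$ in the ratio of the first iteration. Ours saves $3\mu$ over the whole run, and the coefficient 3 is optimal.

**Other algorithms.** The cluster LP [5] gives a factor $1.3865+\varepsilon$ under the probability constraint [10], and hence for $t\le1$ by [13]. For fixed $t<1$ the optimum is $\Omega(\Delta_{max}n^2)$, so additive-error techniques for dense instances [2] also apply. The running times of these methods are exponential in a power of $1/\varepsilon$. Our results settle the guarantee of Pivot; they do not lower the best factor attainable in polynomial time.

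**Triangle density.** Goodman [11] and Bollobás [4] bounded from below the number of triangles in a graph with a given number of edges. Bollobás's theorem, stated in Section 4.1, is the only external result on which our proofs depend.

## 3 Problem Definition

*Problem 1 (Min-CC).* Given a set $V$ of $n$ vertices and weights $w_f^+,w_f^-\ge0$ for each of the $N=\binom n2$ pairs $f$, find a clustering $\mathcal C$ minimizing
$$cost(\mathcal C)=\sum_{f\text{ joined by }\mathcal C}w^-_f+\sum_{f\text{ separated by }\mathcal C}w^+_f .$$

Missing edges have both weights zero, and OPT denotes the minimum cost. Put $\delta_f=|w_f^+-w_f^-|$, and assume that $\Delta_{max}=\max_f\delta_f>0$.

A pair is *positive* if $w_f^+>w_f^-$, and *negative* otherwise. A clustering *violates* the positive pairs that it separates and the negative pairs that it joins. Thus
$$cost(\mathcal C)=\sum_f\min(w_f^+,w_f^-)+\sum_{f\text{ violated by }\mathcal C}\delta_f. \tag{1}$$
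We write $e^+(S)$ and $e^-(S)$ for the numbers of positive and negative pairs inside a set $S$.

**Algorithm 1** (Pivot [1]). While some vertex is unclustered:

1. Draw an unclustered vertex $z$ uniformly at random.
2. Make a cluster of $z$ and all unclustered $v$ such that $zv$ is positive.

**Definition 1.** The *target ratio* [13] of an instance is $N\Delta_{max}/\sum_f(w_f^++w_f^-)$. Let $\rho(t)$ be the least number such that the expected cost of Pivot is at most $\rho(t)\cdot\mathrm{OPT}$ on all instances of target ratio at most $t$. If there is no such number, put $\rho(t)=\infty$.

*Problem 2.* Determine $\rho(t)$ for every $t>0$.

## 4 Theoretical Results

For integers $j\ge1$, define
$$a_j=\frac{2(j-1)}{j+1},\qquad b_j=\frac{2}{j(j+1)} .$$
These constants satisfy the identity
$$a_jx+b_j(1-x)-2x(1-x)=2\Big(x-\frac1j\Big)\Big(x-\frac1{j+1}\Big). \tag{2}$$

### 4.1 An inequality on triples

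Consider a graph with $q$ vertices, $e$ edges and $T_3$ triangles. Put $x=1-2e/q^2$ and $\tau=6T_3/q^3$. **Bollobás's theorem** [4] states that $\tau$ is at least the piecewise-linear function of $x$ that interpolates $(1-x)(1-2x)$ at $x=1,\frac12,\frac13,\dots$.

This interpolant is convex, so it lies above the extension of each of its pieces. It also lies above the parabola. By (2), therefore,
$$\tau\ge(1-x)-a_jx-b_j(1-x)\ \ \text{for all }j,\qquad\text{and}\qquad \tau\ge(1-x)(1-2x). \tag{3}$$
The second inequality is Goodman's bound [11].

**Lemma 1.** *Let $Q$ be a set of $q\ge1$ vertices, and let $T_i$ count its triples with exactly $i$ positive pairs. Then*
$$T_1+2T_2\le q\big(a\,e^-(Q)+b\,e^+(Q)\big)$$
*in each of the following cases:*

*(i) $(a,b)=(2(1-\theta)^2,\,2\theta^2)$ for a real number $\theta$;*

*(ii) $(a,b)=(a_j,b_j)$ for an integer $j\ge2$.*

*Proof.* (i) Let $d_v$ and $i_v$ be the numbers of positive and negative pairs at $v$ inside $Q$. Counting adjacent pairs of opposite signs gives $\sum_vd_vi_v=2(T_1+T_2)$. Since $d_v+i_v=q-1$,
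$$(q-1)\big((1-\theta)^2i_v+\theta^2d_v\big)-d_vi_v=\big((1-\theta)i_v-\theta d_v\big)^2\ge0 .$$
Summing over $v$ proves the claim.

(ii) Define $x$ and $\tau$ from the graph of positive pairs in $Q$. We have $T_1+2T_2=(q-2)e^+(Q)-3T_3$ and $2e^-(Q)/q^2=x-1/q$. In particular, $1/q\le x\le 1$. After multiplication by $2/q^3$, the claim reads
$$ax+b(1-x)-(1-x)+\tau\ \ge\ \frac2q\Big(x-\frac2{j+1}\Big).$$
The left side is nonnegative by (3), which settles the case $x\le2/(j+1)$.

For larger $x$, the right side is at most $2x\big(x-\frac2{j+1}\big)$. By Goodman's bound and (2), the left side is at least
$$2\Big(x-\frac1j\Big)\Big(x-\frac1{j+1}\Big)=2x\Big(x-\frac2{j+1}\Big)+\frac{2(1-x)}{j(j+1)} .\qquad\square$$

### 4.2 Comparing Pivot with a reference clustering

Fix a reference clustering $\mathcal C^*$ and call its clusters *blocks*. A pair is *bad* if $\mathcal C^*$ violates it, and *good* otherwise. Let $m$ and $g=N-m$ be the numbers of bad and good pairs. A *wedge* is a triple with exactly two positive pairs. Every wedge contains a bad pair.

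During a run of Pivot, a vertex is *alive* until it is clustered. A pair is alive while both its endpoints are, and is then *removed*. Let $z$ be the pivot and let $u,v$ be two other alive vertices.

- The iteration removes $uv$ if and only if $zu$ or $zv$ is positive.
- It violates $uv$ if and only if $\{u,v,z\}$ is a wedge.
- It removes all alive pairs containing $z$ and violates none of them.

In particular, each vertex of a wedge, when chosen as pivot, removes and violates the opposite pair.

**Budgets and surplus.** A block is *fresh* until a pivot is drawn from it, and *spent* afterwards. A fresh block may lose vertices to other pivots. We will give every alive pair a nonnegative *budget*, which may depend on which blocks are spent. Removed pairs have budget zero. Certain violations will incur a *charge* of 1.

For an alive vertex $z$ and an alive pair $f$, let the *surplus* $s(z,f)$ be the decrease in the budget of $f$, minus the charge on $f$, if $z$ is the next pivot. Suppose that in every reachable state
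$$\sum_z\sum_f s(z,f)\ge0 . \tag{4}$$
Since pivots are uniform, the charges so far plus the current budgets then form a supermartingale. Hence the expected total charge is at most the initial total budget.

We split the sum in (4) into two kinds of terms. An *endpoint term* has $z\in f$ and equals the budget of $f$. The other terms are grouped by alive triples $T$, as $s(T)=\sum_{z\in T}s(z,T\setminus\{z\})$.

Define the *safe budget* of a pair to be 0 if it is negative, 1 if it is positive and inside a block, and 2 if it is positive and between blocks. We use two budget schemes below. In both, a pair with an endpoint in a spent block holds its safe budget. In both, the charged violations inside a block are those of positive pairs. The following lemma applies to either scheme.

**Lemma 2.**

*(i) If a wedge meets a block $B$, the safe budgets of its pairs with an endpoint in $B$ total at least 2.*

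*(ii) Let $Q$ be the alive part of a fresh block. Suppose that its negative pairs hold $a$ and its positive pairs hold $b$, with $(a,b)$ as in Lemma 1. Then $\sum_{z\in Q}\sum_{f\subseteq Q}s(z,f)\ge0$.*

*Proof.* (i) A wedge inside $B$ has two positive pairs, each of safe budget 1. Otherwise, since the positive pairs connect the wedge, one of them leaves $B$ and has safe budget 2.

(ii) Summed over $z\in Q$, the budgets before the iteration total $|Q|\,(a\,e^-(Q)+b\,e^+(Q))$. Afterwards the block is spent, so only its surviving positive pairs hold a budget, of 1 each. Summed over $z$, these total $T_1$. The charges total $2T_2$. Now apply Lemma 1. $\square$

The next lemma is the main step.

**Lemma 3.** *Let $X$ be the number of good pairs that Pivot violates. For every reference clustering and every integer $j\ge1$,*
$$\mathbb E[X]\le a_jm+b_jg .$$

*Proof.* For $j=1$ this says $\mathbb E[X]\le g$, which is clear. Let $j\ge2$ and $(a,b)=(a_j,b_j)$. Then $a\ge b$, $a\ge2/3$, and
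$$(2-a-2b)^2=\frac{16(j-1)^2}{j^2(j+1)^2}\le\frac{16j(j-1)}{j^2(j+1)^2}=4ab. \tag{5}$$

Charge the violations of good pairs. A pair with both endpoints in fresh blocks holds $a$ if it is bad and $b$ if it is good. Every other pair holds its safe budget. The initial total is $am+bg$, so it suffices to verify (4). We divide its terms into four kinds of groups.

*Triples meeting a spent block.* Let $y\in T$ lie in a spent block. If $y$ is the pivot, no block changes status. If another vertex of $T$ is the pivot, the opposite pair contains $y$ and already holds its safe budget. So an opposite pair that survives keeps its budget, and $s(T)\ge0$ when $T$ is not a wedge. A wedge is charged at most 2, because it has a bad pair. It releases at least 2 by Lemma 2(i).

*Triples meeting three distinct fresh blocks.* The opposite pair avoids the block of the pivot, so again it keeps its budget if it survives. Only wedges are charged. Such a wedge has two bad pairs and one good pair, so $s(T)=2a+b-1\ge0$.

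*Terms inside one fresh block.* These, including the endpoint terms, have a nonnegative sum by Lemma 2(ii).

*Terms involving two fresh blocks.* Fix the alive part $Q$ of a fresh block, and an alive vertex $u$ of another fresh block. Group the triples $\{u,v,w\}$ having $v,w\in Q$ with the endpoint terms $s(v,uv)$ for $v\in Q$. The surplus of such a triple is as follows.

| signs of $uv,\ uw$ | $vw$ positive | $vw$ negative |
|---|---|---|
| $-,\ -$ | $2b$ | $2b$ |
| $+,\ -$ | $a+2b-2$ | $2a+b-2$ |
| $+,\ +$ | $2a+b$ | $3a$ |

In the first row, pivot $u$ leaves $vw$ unchanged. Pivot $v$ makes its block spent, so the budget of $uw$ falls from $b$ to 0 whether or not $uw$ is removed. The same holds for pivot $w$ and the pair $uv$.

In the second row, a positive $vw$ gives a wedge with one bad pair and two good pairs. If $vw$ is negative, pivot $u$ releases $a$ and pivot $v$ releases $b$, while pivot $w$ raises the budget of $uv$ from $a$ to 2.

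In the third row, every pivot removes the opposite pair and nothing is charged: either the triple is not a wedge, or all three pairs are bad.

Since $a\ge b$, the entries of the three rows are at least $2b$, $a+2b-2$ and $2a$, respectively. Suppose that $u$ has $r$ positive and $\ell$ negative pairs into $Q$. The group then sums to at least
$$2b\binom\ell2-(2-a-2b)r\ell+2a\binom r2+ar+b\ell\;=\;b\ell^2-(2-a-2b)r\ell+ar^2,$$
which is nonnegative by (5).

These groups are disjoint. The only terms left are endpoint terms of pairs touching a spent block, and they are nonnegative. This proves (4). $\square$

### 4.3 The exact approximation factor

For integers $j\ge2$, put
$$\rho_j(t)=1+\frac{4(j-1)t}{j\,(j-(j-1)t)} .$$

**Theorem 1.** *For $0<t<1$ we have $\rho(t)=\max_{j\ge2}\rho_j(t)$, and the maximum is attained when*
$$(j-1)(j-2)\le\frac1{1-t}\le j(j-1). \tag{6}$$
*Moreover, $\rho(1)=5$, and $\rho(t)=\infty$ for $t>1$. For $t\le1$, the lower bound holds even under the probability constraint, and for every rule of choosing pivots.*

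*Proof. Upper bound.* Let $t\le1$. Scale the weights so that $\Delta_{max}=1$, and take $\mathcal C^*$ optimal. By (1), the cost of Pivot is at most $\mathrm{OPT}+X$.

In $\mathcal C^*$, a good pair costs $(w_f^++w_f^--\delta_f)/2$ and a bad pair costs $(w_f^++w_f^-+\delta_f)/2$. The total weight is at least $N/t$, so
$$\mathrm{OPT}\ge\frac12\Big(\frac Nt-g\Big)=\frac{m+(1-t)g}{2t}. \tag{7}$$
For $t=1$, letting $j\to\infty$ in Lemma 3 gives $\mathbb E[X]\le2m\le4\,\mathrm{OPT}$.

For $t<1$, choose $j\ge2$ satisfying (6). Since $a_i/b_i=i(i-1)$, some convex combination $(a,b)$ of $(a_{j-1},b_{j-1})$ and $(a_j,b_j)$ has $b=(1-t)a$. Both of these points lie on the line $a+(j-1)b=2(j-1)/j$. Hence
$$a=\frac{2(j-1)}{j\,(j-(j-1)t)} .$$
Lemma 3 and (7) now give
$$\mathbb E[X]\le a\big(m+(1-t)g\big)\le2ta\cdot\mathrm{OPT}=(\rho_j(t)-1)\,\mathrm{OPT}.$$

*Lower bound.* Fix $t\le 1$ and any $j\ge2$, and split $n=jp$ vertices into $j$ parts of size $p$. Set $(w^+,w^-)=(\frac{1+t}2,\frac{1-t}2)$ between parts, and $(w^+,w^-)=(\frac12,\frac12)$ inside parts. The probability constraint holds and the target ratio is $t$. The single cluster costs
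$$K=\frac12\left(\binom{jp}2-t\binom j2p^2\right).$$

Whichever vertex is the first pivot, it takes all the other parts. The remaining $p-1$ vertices of its own part become singletons. So Pivot costs $K+t(j-1)p(p-1)$. Dividing by $K\ge\mathrm{OPT}$ and letting $p\to\infty$ gives $\rho(t)\ge\rho_j(t)$. This matches the upper bound for $t<1$, and $\rho_j(1)=5-4/j$ tends to 5.

*The case $t>1$.* Give one pair the weights $(0,0)$ and all others $(1,0)$. For large $n$ the target ratio $N/(N-1)$ is at most $t$. The optimum is 0, whereas Pivot has positive cost whenever it starts at an endpoint of the exceptional pair. $\square$

The lower bound does not depend on how ties are broken. An arbitrarily small perturbation makes the pairs inside the parts strictly negative.

**Corollary 1.** *Let $0<t<1$ and $\eta=\sqrt{1-t}$. Then*
$$\rho(t)\le\frac{5-3\eta}{1+\eta},$$
*with equality if and only if $1/\eta$ is an integer. As $t\to1$ from below, $\rho(t)=5-8\sqrt{1-t}+O(1-t)$.*

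*Proof.* With $x=1/j$ we have $\rho_j(t)=1+4tx(1-x)/(\eta^2+tx)$. Therefore
$$\frac{5-3\eta}{1+\eta}-\rho_j(t)=\frac{4t\,\big((1+\eta)x-\eta\big)^2}{(1+\eta)^2(\eta^2+tx)} .$$
This vanishes exactly when $j=1+1/\eta$. It is $O(\eta^3)$ when $j$ is the integer nearest to $1+1/\eta$. $\square$

### 4.4 Binary weights

Suppose that every pair has weights $(1,0)$ or $(0,1)$. The target ratio is then 1, and the cost of a clustering is its number of violations. Here the density of the optimum determines a saving.

Let $Y$ be the number of positive pairs that Pivot separates. In each iteration, every alive wedge contributes three equally likely violations, two of which are positive. So the expected cost of Pivot is $\frac32\mathbb E[Y]$. For a reference clustering with $m$ bad pairs, define the *slack* $\sigma=2m-\mathbb E[Y]$. The classical factor 3 is the statement $\sigma\ge0$.

**Lemma 4.** *For every reference clustering and all real numbers $\theta_Q$ indexed by its blocks,*
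$$\sigma\ge\sum_Q\Big(4\theta_Q\,e^-(Q)-\theta_Q^2\,|Q|(|Q|-1)\Big).$$

*Proof.* Charge the violations of positive pairs. Inside a fresh block $Q$, negative pairs hold $2(1-\theta_Q)^2$ and positive pairs hold $2\theta_Q^2$. All other pairs hold their safe budgets. The initial total is $2m$ minus the displayed sum, so it suffices to verify (4).

Lemma 2(ii) handles the terms inside a fresh block. In any other triple, an opposite pair that survives keeps its budget, so only wedges need attention. Such a wedge is charged 2. It also releases at least 2, because it lies inside a spent block or has a positive pair between blocks. The remaining endpoint terms are nonnegative. $\square$

**Theorem 2.** *For binary weights, let $\mu=2\,\mathrm{OPT}/n^2$. The expected cost of Pivot is at most $3(1-\mu)\,\mathrm{OPT}$. For every integer $j\ge2$ there is a sequence of instances with $\mu\to1/j$ on which the ratio tends to $3(1-1/j)$.*

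*Proof.* Take $\mathcal C^*$ optimal, so that $m=\mathrm{OPT}$. We must show that $\sigma\ge4m^2/n^2$.

Let $i_v$ and $o_v$ count the bad pairs at $v$ that lie inside its block and that leave its block, respectively. Put $m_v=i_v+o_v$. For a block $Q$, let $\bar\imath_Q$ and $\bar o_Q$ be the averages of $i_v$ and $o_v$ over $Q$. Splitting $Q$ into singletons does not lower the cost, so $e^-(Q)\le e^+(Q)$ and $\bar\imath_Q\le|Q|/2$. Hence
$$\theta_Q:=\frac{\bar\imath_Q}{|Q|-\bar\imath_Q}\in[0,1].$$

*Step 1: conditioning on the first pivot.* Let $\sigma_z$ be the slack of the instance left by pivot $z$, relative to the restriction of $\mathcal C^*$. Then
$$n\sigma=\sum_z\Big(2\cdot\#\{\text{bad pairs removed by }z\}-\#\{\text{positive pairs separated by }z\}+\sigma_z\Big).$$
Bound $\sigma_z$ by Lemma 4, with parameter 1 for the block of $z$ and parameter $\theta_Q$ for each other block $Q$. The block of $z$ then contributes $+2$ for each of its surviving negative pairs and $-2$ for each of its surviving positive pairs.

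Set aside the contributions of the other blocks, and group everything else by endpoint terms and triples. The endpoint terms total $4m=2\sum_vm_v$. The table gives the contribution of a triple and its number $k$ of bad pairs.

| triple | case | $k$ | contribution |
|---|---|---|---|
| inside one block | $0,1,2,3$ positive pairs | $3,2,1,0$ | $6,2,0,0$ |
| meeting three blocks | $0,1,2,3$ positive pairs | $0,1,2,3$ | $0,0,2,6$ |
| $v,w\in Q$, $u\notin Q$, $vw$ positive | $0,1,2$ positive pairs at $u$ | $0,1,2$ | $0,0,\mathbf 4$ |
| $v,w\in Q$, $u\notin Q$, $vw$ negative | $0,1,2$ positive pairs at $u$ | $1,2,3$ | $0,2,\mathbf 4$ |

Every contribution equals $k(k-1)$, except that the first bold entry is larger by 2 and the second is smaller by 2. The sum of $k(k-1)$ over all triples is $\sum_vm_v(m_v-1)$.

For a block $Q$ and a vertex $u\notin Q$, let $R$ be the set of $v\in Q$ with $uv$ positive. Put $S=Q\setminus R$, $r=|R|$ and $\ell=|S|$. Pivot $u$ leaves exactly $S$ of the block $Q$. Restoring the contributions set aside, we obtain
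$$n\sigma\ge\sum_v(m_v^2+m_v)+\sum_Q\sum_{u\notin Q}L(u,Q), \tag{8}$$
where
$$L(u,Q)=2e^+(R)-2e^-(R)+4\theta_Q\,e^-(S)-\theta_Q^2\,\ell(\ell-1).$$

*Step 2: bounding $L(u,Q)$.* We drop the subscript $Q$. Let $D=\sum_{v\in R}(i_v-\bar\imath)$, and let $h$ count the negative pairs between $R$ and $S$. Then
$$2e^-(R)=r\bar\imath+D-h,\qquad 2e^-(S)=\ell\bar\imath-D-h,\qquad 2e^+(R)=r(r-1)-2e^-(R).$$
Substituting these and discarding the term $\theta^2\ell\ge0$ gives
$$L(u,Q)+r\ \ge\ (r-\bar\imath)^2-(\theta\ell-\bar\imath)^2+2(1-\theta)h-2(1+\theta)D .$$
By the choice of $\theta$, we have $\theta\ell-\bar\imath=\theta(\bar\imath-r)$. Since $0\le\theta\le1$, it follows that
$$L(u,Q)\ge-r-2(1+\theta)D. \tag{9}$$

*Step 3: summing.* For $v\in Q$, put $i'_v=i_v-\bar\imath_Q$ and $o'_v=o_v-\bar o_Q$. Over all $u\notin Q$, the values $r$ sum to $\sum_{v\in Q}o_v\le\sum_{v\in Q}m_v$. The values $D$ sum to $\sum_{v\in Q}o_vi'_v=\sum_{v\in Q}o'_vi'_v$. So (8) and (9) give
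$$\begin{aligned}
n\sigma&\ge\sum_Q\sum_{v\in Q}\big(m_v^2-2(1+\theta_Q)\,i'_vo'_v\big)\\
&=\sum_Q|Q|\,(\bar\imath_Q+\bar o_Q)^2+\sum_Q\sum_{v\in Q}\big((i'_v)^2+(o'_v)^2-2\theta_Q\,i'_vo'_v\big).
\end{aligned}$$
The last sum is nonnegative because $0\le\theta_Q\le1$. By Cauchy–Schwarz, the first is at least $(2m)^2/n$. This proves the upper bound.

*Tightness.* Let the positive pairs form a complete $j$-partite graph with parts of size $p$. Pivot always costs $\frac32(j-1)p(p-1)$. Divided by $n^2/2$, this tends to $\frac3j(1-\frac1j)$ as $p\to\infty$. The single cluster shows that $\mu\le1/j$. Since $3\mu(1-\mu)$ is strictly increasing on $[0,\frac12]$, the upper bound forces $\mu\to1/j$. The ratio therefore tends to $3(1-1/j)$. $\square$

## 5 Application to Attribute Selection

The numbers in this section come from Theorem 1 and involve no new experiments. The published guarantee is 5 throughout $t\le1$. For a stronger baseline, one can combine (7) with the classical bound $\mathbb E[X]\le2m$ and the trivial bound $X\le g$. This yields the factor $(3+2t)/(3-2t)$.

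**Table 1.** Guarantees for Pivot, rounded to two decimals.

| target ratio $t$ | 1/4 | 1/2 | 9/14 | 3/4 | 8/9 | 0.99 | 1 |
|---|---|---|---|---|---|---|---|
| baseline | 1.40 | 2 | 2.50 | 3 | 3.91 | 4.88 | 5 |
| exact factor $\rho(t)$ | 1.29 | 1.67 | 2 | 2.33 | 3 | 4.27 | 5 |
| parts in an extremal instance | 2 | 2 or 3 | 3 | 3 | 4 | 11 | unbounded |

In their fair-clustering application, Mandaglio et al. discard attributes until the target ratio is at most 1. The final ratios they report range from 0.765 to 0.994 [13, Table 3]. For the selected weights, Theorem 1 replaces the factor 5 by factors between 2.39 and 4.43.

The theorem also gives a stopping rule for any desired factor $c\in(1,5]$: continue until $\rho(t)\le c$. No larger threshold on the target ratio guarantees the factor $c$ on all instances.

## 6 Conclusions

We have determined the approximation factor of Pivot at every target ratio. Balanced complete multipartite graphs are extremal for $t\le1$, and their number of parts grows like $1/\sqrt{1-t}$. For binary weights, we have replaced the factor 3 by $3(1-\mu)$.

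The latter bound is proved tight only at the densities $\mu=1/j$, and the exact factor between them remains open. Budgets that change when a block first supplies a pivot may also be useful in analyzing variants of Pivot.

## References

1. Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. JACM **55**(5), 23:1–23:27 (2008)
2. Bansal, N., Blum, A., Chawla, S.: Correlation clustering. Mach. Learn. **56**, 89–113 (2004)
3. Behnezhad, S., Charikar, M., Cohen-Addad, V., Ghafari, A., Ma, W.: Correlation clustering beyond the Pivot algorithm. arXiv:2404.06797 (2024)
4. Bollobás, B.: On complete subgraphs of different orders. Math. Proc. Cambridge Philos. Soc. **79**, 19–24 (1976)
5. Cao, N., Cohen-Addad, V., Lee, E., Li, S., Newman, A., Vogl, L.: Understanding the cluster LP for correlation clustering. In: Proc. ACM STOC (2024). arXiv:2404.17509
6. Charikar, M., Guruswami, V., Wirth, A.: Clustering with qualitative information. JCSS **71**(3), 360–383 (2005)
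7. Chawla, S., Makarychev, K., Schramm, T., Yaroslavtsev, G.: Near optimal LP rounding algorithm for correlation clustering on complete and complete k-partite graphs. In: Proc. ACM STOC, pp. 219–228 (2015)
8. Demaine, E.D., Emanuel, D., Fiat, A., Immorlica, N.: Correlation clustering in general weighted graphs. TCS **361**(2–3), 172–187 (2006)
9. Fischer, N., Kipouridis, E., Klausen, J., Thorup, M.: A faster algorithm for constrained correlation clustering. arXiv:2501.03154 (2025)
10. García-Soriano, D., Schohn, A.: Approximate dual separation for the cluster LP: a 1.387-approximation for correlation clustering. arXiv:2607.27829 (2026)
11. Goodman, A.W.: On sets of acquaintances and strangers at any party. Amer. Math. Monthly **66**, 778–783 (1959)
12. Lolck, D.R., Thorup, M., Yan, S.: Pivot based correlation clustering in the presence of good clusters. arXiv:2603.12052 (2026)
13. Mandaglio, D., Tagarelli, A., Gullo, F.: Correlation clustering with global weight bounds. In: Proc. ECML PKDD (2021)
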